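# The Price of Choosing Backward Kernels On-line in Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Summary.** A sequential Monte Carlo sampler weights its particles using artificial backward kernels. Without resampling, the best such kernels do not depend on future targets. We show that this property fails with resampling, and we determine the worst-case loss. Suppose that backward kernels chosen in hindsight give asymptotic variance at most $V$ for the log normalizing constant after $p$ steps. Consider methods which make one pass with the given forward kernels, may resample and weight arbitrarily, and do not know the future targets. As $p\to\infty$ and $\log V/\log p\to\infty$, the number of particles that the best of them needs for constant mean absolute error is $V^{(1+o(1))\sqrt{p/2}}$ in the worst case. For the standard backward kernels the exponent is at least linear in $p$. The optimal exponent is attained by an unbiased sampler whose backward kernels skip over time steps; the cost of computing its weights is not counted. We also give a Bayesian example of polynomial dimension in which the variance in hindsight is $O(p)$, but every method of the above type needs $\exp(c\sqrt p)$ particles.

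**Keywords:** Backward Kernels, Importance Sampling, Look-ahead, Lower Bounds, Resampling, Sequential Monte Carlo.

## 1. Introduction

Let $\pi_1,\ldots,\pi_p$ be probability measures on one space, and let $K_2,\ldots,K_p$ be Markov kernels for moving particles on it. The Sequential Monte Carlo (SMC) samplers of Del Moral, Doucet and Jasra (2006), henceforth DDJ, correct these moves with importance weights built from backward kernels $L_1,\ldots,L_{p-1}$. The backward kernels are never simulated and do not alter the marginal targets, but they govern the variance.

DDJ identify the backward kernels which minimize the variance when there is no resampling. Their solution can be used *on-line*, as the kernel needed at time $k$ involves nothing beyond time $k$. This matters in sequential Bayesian inference, where later targets depend on data which have not arrived. The approximations that DDJ recommend for use with resampling are also on-line.

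In this paper, we ask how far those recommendations can be improved without giving up the on-line property. We allow any rule for resampling and weighting, however expensive, provided that particles move only through $K_k$ at time $k$. The benchmark is an ordinary SMC sampler, with the same targets and forward kernels, whose backward kernels are chosen in hindsight and give asymptotic variance at most $V$. For $p\to\infty$ and $\log V/\log p\to\infty$, we obtain the following worst-case particle numbers for mean absolute error $1/4$.

| Method | Particles |
|---|---|
| Backward kernels chosen in hindsight | at most $V^{1+o(1)}$ |
| Best on-line method | $V^{(1+o(1))\sqrt{p/2}}$ |
| Standard backward kernels, any unbiased resampling | at least $V^{(1-o(1))p/4}$ |

Thus the exponent can be reduced from order $p$ to $\sqrt{p/2}$, and no further. We also find the exponent when the benchmark satisfies a second bound, on its variance without resampling.

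Section 2 defines the problem and states the main theorem. Section 3 constructs a sampler which attains the optimal exponent and discusses earlier work. Section 4 gives the matching lower bound, for a sequence of nested conditional distributions. Section 5 treats the Bayesian example. All proofs are in the Appendix.

## 2. Backward Kernels and Particle Methods

### 2.1. SMC Samplers

A *problem* consists of targets $\pi_1,\ldots,\pi_p$ and kernels $K_2,\ldots,K_p$ on a standard Borel space $E$, with $p\ge2$ and $\pi_k\ll\pi_{k-1}K_k$. Particles are initialized from $\pi_1$. We write $K_{a+1:b}=K_{a+1}\cdots K_b$ and
$$P_{a,b}(\mathrm dx,\mathrm dy)=\pi_a(\mathrm dx)K_{a+1:b}(x,\mathrm dy),\qquad a<b.$$

Backward kernels are required to satisfy $\pi_k(\mathrm dy)L_{k-1}(y,\mathrm dx)\ll P_{k-1,k}(\mathrm dx,\mathrm dy)$. The proposal and target on paths are
$$P(\mathrm dx_{1:p})=\pi_1(\mathrm dx_1)\prod_{k=2}^pK_k(x_{k-1},\mathrm dx_k),\qquad Q(\mathrm dx_{1:p})=\pi_p(\mathrm dx_p)\prod_{k=2}^pL_{k-1}(x_k,\mathrm dx_{k-1}).$$
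Under $Q$, let $g_k$ be the density of $X_k$ with respect to $\pi_k$, and let $h_k$ be the density of $(X_{k-1},X_k)$ with respect to $P_{k-1,k}$. Define
$$\sigma^2_{IS}=\mathbb E_Q\Big[\frac{\mathrm dQ}{\mathrm dP}\Big]-1,\qquad \sigma^2_{SMC}=(\mathbb E_Q[g_1]-1)+\sum_{k=2}^p(\mathbb E_Q[h_k]-1). \tag{1}$$
These are DDJ's expressions for the asymptotic variance of the estimated log normalizing constant. The first applies without resampling and the second with multinomial resampling at every step. We use (1) only as a definition.

We call $L_{k-1}$ *standard* if it is the conditional law of $x$ given $y$ under $\nu(\mathrm dx)K_k(x,\mathrm dy)$, for one of the following choices of $\nu$, all considered by DDJ.

- $\nu=\pi_lK_{l+1:k-1}$ for some $l<k$. Taking $l=1$ minimizes $\sigma^2_{IS}$. Taking $l=k-1$, so that $\nu=\pi_{k-1}$, minimizes the variance of the incremental weight.
- $\nu=\pi_k$, when $K_k$ leaves $\pi_k$ invariant. This gives the weights of annealed importance sampling (Neal, 2001).

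### 2.2. On-line Particle Methods

A *particle method* with $N$ particles starts with $N$ independent draws from $\pi_1$. At each time $k\ge2$ it chooses $N$ parents, with repetitions allowed, among the particles of time $k-1$. It then moves them independently using $K_k$. Its output is a finite positive measure $\widehat\pi_p$, possibly zero, supported on the particles of time $p$.

The method has *look-ahead* $\ell$ if its choice of parents at time $k$ depends only on the particle history, auxiliary randomness and $(\pi_i,K_i)_{i\le k+\ell}$. It is *on-line* if $\ell=0$. It may know $E$, $p$ and the bounds $V,\theta$ below in advance, and its computations are unrestricted. Its *error* is
$$\sup_{|\varphi|\le1}\mathbb E\,\big|\widehat\pi_p(\varphi)-\pi_p(\varphi)\big|. \tag{2}$$

For an SMC sampler, we take $\widehat\pi_p$ to be the normalized particle approximation multiplied by the ratio of the estimated normalizing constant to the true one. The choice $\varphi=1$ then measures the relative error of that estimate. Our lower bounds for on-line methods allow any output weights, including normalized ones.

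### 2.3. Main Result

For $V>1$ and $1\le\theta\le\infty$, let $\mathcal C(p,V,\theta)$ be the class of problems for which some sequence of backward kernels satisfies both
$$\sigma^2_{SMC}\le V\qquad\text{and}\qquad\sigma^2_{IS}\le V^\theta .$$
The second condition is void if $\theta=\infty$. Let $N^*(p,V,\theta)$ be the least $N$ for which an on-line method has error at most $1/4$ throughout this class. Put
$$\Psi(p,\theta)=\sqrt{2t(1-t/p)},\qquad t=\min(\theta,p/2).$$

**Theorem 2.1.** *If $p\to\infty$, $\log V/\log p\to\infty$, and either $\theta\to\infty$ or $\theta=\infty$, then*
$$\log N^*(p,V,\theta)=(1+o(1))\,\Psi(p,\theta)\log V .$$
*In particular, $N^*(p,V,\infty)=V^{(1+o(1))\sqrt{p/2}}$ in this regime.*

**Remark.** If also $\theta=o(p)$, and we write $A=V^\theta$, the theorem reads
$$\log N^*\sim\sqrt{2\log A\,\log V}.$$
On the logarithmic scale, the on-line cost is $\sqrt2$ times the geometric mean of the bounds on the two variances in (1).

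## 3. An On-line Sampler

### 3.1. Methodology and Algorithm

We let the backward kernel at time $b$ choose an earlier time $a$ as well as a state at that time. Equivalently, we use functions $w_{a,b}:E^2\to[0,\infty)$ such that
$$\sum_{a<b}\int_{x\in E}w_{a,b}(x,y)P_{a,b}(\mathrm dx,\mathrm dy)=\pi_b(\mathrm dy),\qquad b=2,\ldots,p. \tag{3}$$
To exploit a jump from $b$ back to $a$, we need particles which have not been resampled between these times. We therefore create a cloud of $n$ particles at every time, and keep all older clouds moving.

---

**Algorithm 1.** Set $\widehat\pi_1=\pi_1$. For $b=2,\ldots,p$:

1. RESAMPLING. Create cloud $b-1$ by drawing $X_{b-1}^{b-1,1},\ldots,X_{b-1}^{b-1,n}$ independently from $\widehat\pi_{b-1}/\widehat\pi_{b-1}(1)$. If $\widehat\pi_{b-1}=0$, copy any existing particles.
2. SAMPLING. For all $a<b$ and $i\le n$, draw $X_b^{a,i}\sim K_b(X_{b-1}^{a,i},\cdot)$.
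3. WEIGHTING. Set
$$\widehat\pi_b=\sum_{a<b}\frac{\widehat\pi_a(1)}n\sum_{i=1}^nw_{a,b}(X_a^{a,i},X_b^{a,i})\,\delta_{X_b^{a,i}}.$$

---

This is a particle method with at most $pn$ particles. If $Z_b$ is the normalizing constant of $\pi_b$, the unnormalized weights $w_{a,b}Z_b/Z_a$ produce the estimate $\widehat\pi_p(1)Z_p/Z_1$ of $Z_p/Z_1$. If $w_{a,b}=0$ for $a<b-1$, old clouds can be discarded, and we recover the SMC sampler with $n$ particles and multinomial resampling.

**Proposition 3.1.** *Under (3), $\mathbb E[\widehat\pi_b]=\pi_b$ for every $b$. For bounded $\varphi$, define $\psi_p=\varphi$ and*
$$\psi_a(x)=\sum_{b>a}\int K_{a+1:b}(x,\mathrm dy)\,w_{a,b}(x,y)\psi_b(y).$$
*Then*
$$\mathbb E\big|\widehat\pi_p(\varphi)-\pi_p(\varphi)\big|\le n^{-1/2}\sum_{a<b}\|w_{a,b}\psi_b\|_{L^2(P_{a,b})}. \tag{4}$$
*In particular, an SMC sampler with multinomial resampling at every step and $\sigma^2_{SMC}\le V$ has error at most $1/4$ once $n\ge16p(p+V)$.*

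### 3.2. Algorithm Settings

We choose the weights by means of functions $u_b:E\to[0,\infty)$. Informally, $u_b(y)$ measures how many effectively independent lineages support the approximation near $y$.

Set $u_1=n$. At time $b$, call a family $f=(f_a)_{a<b}$ of functions on $E^2$ *feasible* if the following hold, up to null sets.

(a) $0\le f_a\le n$ for every $a<b$.

(b) $\int K_{a+1:b}(x,\mathrm dy)f_a(x,y)\le u_a(x)/p$ for every $a<b$.

(c) The measure $\sum_{a<b}\int_xf_a(x,y)P_{a,b}(\mathrm dx,\mathrm dy)$ has a density $u[f]$ with respect to $\pi_b$.

Condition (a) limits the reliance on improbable transitions. Condition (b) limits the reliance on any part of an earlier cloud. We choose a feasible family $(f^*_{a,b})_{a<b}$ which maximizes
$$\int\log(1+u[f])\,\mathrm d\pi_b, \tag{5}$$
and let $u_b$ be its density in (c). A maximizer exists, as shown in the Appendix.

Where $u_b(y)>0$, set $w_{a,b}(x,y)=f^*_{a,b}(x,y)/u_b(y)$. Where $u_b(y)=0$, set $w_{b-1,b}=\mathrm d\pi_b/\mathrm d(\pi_{b-1}K_b)$ and let the other weights vanish. These weights satisfy (3). They are chosen on-line and do not depend on $V$ or $\theta$.

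### 3.3. Error Bound

**Proposition 3.2.** *With the weights of Section 3.2, Algorithm 1 has error at most $1/4$ on every problem in $\mathcal C(p,V,\theta)$, provided that*
$$n\ge16p^4\,\big\{2^{21}p^9(1+V)\big\}^{(\sqrt{\Psi(p,\theta)}+3)^2}.$$

**Remark.** The proof follows a typical path of the unknown law $Q$ and breaks it into segments. Covering a segment without resampling costs its likelihood ratio with respect to the forward kernels. Only the largest of these costs matters. Starting a new segment at time $a$ costs a factor of about $g_a$, and these factors multiply. The square root comes from balancing the two effects. The criterion (5) competes with all choices of segments at once.

### 3.4. Connections to other work

The usual approach to backward kernels is to approximate one of the standard choices; see Dai *et al.* (2022), Green *et al.* (2022) and Doucet *et al.* (2022). Kim *et al.* (2025) tune SMC samplers one step at a time, and note that a greedy choice need not solve the joint problem. For fixed forward kernels, Theorem 2.1 quantifies the loss for every on-line rule. It also covers marginal weights of quadratic cost (Klaas *et al.*, 2005).

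The benefits of future information in filtering are reviewed by Lin *et al.* (2013). Our benchmark uses it only in the backward kernels, leaving every marginal target and forward kernel unchanged.

The closest lower bound that we know is due to Golowich *et al.* (2026), and our on-line methods are in the spirit of their myopic particle filters. Given intermediate targets within a constant factor of the ideal ones, they show that such filters need $\Omega(\log p/\log\log p)$ particles. Their hypotheses differ from ours, and under them ordinary on-line SMC succeeds with polynomially many particles. They also give a $\chi^2$ error bound comparable to the last assertion of Proposition 3.1. Our proof of that proposition adapts the usual decomposition into local sampling errors (Del Moral, 2004).

Several ingredients come from elsewhere. Mixtures of backward kernels appear in DDJ, and Karamanis and Seljak (2024) resample from all earlier generations. The logarithmic criterion (5) and its optimality condition are those of proportionally fair allocation (Eisenberg and Gale, 1959; Kelly, 1997). Our lower bounds hide one useful route among many and reveal it too late. This idea is familiar from streaming lower bounds for matching and load balancing (Goel *et al.*, 2012; Assadi *et al.*, 2024).

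## 4. Nested Conditional Distributions

### 4.1. Model

Fix positive integers $m,M,d,D_1,\ldots,D_m$, a number $q\in(0,1/2]$, and $p\ge1+\sum_j(D_j+3)$. The state consists of $m$ groups of $d$ sites. Each site in group $j$ carries a *counter* in $\{0,\ldots,D_j\}$ and a *label* in $\{1,\ldots,M\}$. The first target is uniform.

There are $m$ successive stages. Stage $j$ has $D_j+3$ steps, which act independently on the sites of group $j$ and leave the other groups fixed.

(a) In one step, every counter is redrawn uniformly.

(b) In one step, the label is redrawn uniformly at every site whose counter is $0$.

(c) In each of $D_j$ steps, every counter proposes $+1$ with probability $q$ and $-1$ with probability $q$. Proposals outside its range are rejected.

(d) In one step with the identity kernel, the target is conditioned on a site $z_j$ of group $j$ having counter $D_j$ and label $1$.

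The target changes only at steps (d). Any remaining steps use the identity kernel. Each $K_k$ is $\pi_k$-reversible and does not depend on $z=(z_1,\ldots,z_m)$.

### 4.2. Lower Bounds

A method which knows $z_j$ can use resampling to reset the label at that site and then drive its counter upwards, one step at a time. An on-line method does not know which counter to drive. It must rely on a complete ascent having happened by chance, or on the label having been right from the start.

**Proposition 4.1.** *(i) For every $z$ and $d$, there are backward kernels with*
$$\sigma^2_{SMC}\le p^2M/q,\qquad1+\sigma^2_{IS}=\prod_{j=1}^m(D_j+1)Mq^{-D_j}.$$
*(ii) Fix $N$ and all parameters other than $d$ and $z$. For $d$ large enough, every on-line method with $N$ particles has, for some $z$, error at least*
$$\frac34-N\Big(M^{-m}+\sum_{j=1}^mq^{D_j}M^{j-m}\Big).$$

For example, take $q=1/M$ and $D_j=j$. Then $p$ is about $m^2/2$, $V$ is about $M^2$, and about $M^m$ particles are needed. This gives the exponent $\sqrt{p/2}$. Stages of constant length are enough to defeat the standard kernels.

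**Proposition 4.2.** *Let $p\ge5$, $V\ge p^3$ and $m=\lfloor\min\{\theta,(p-1)/4\}\rfloor$. There is a problem in $\mathcal C(p,V,\theta)$ with the following property. Suppose that the output weights of a particle method, attached to the ancestral paths, give an unbiased estimate of the law $Q$ defined by standard backward kernels. If its error is at most $1/4$, then*
$$N\ge\tfrac12\lfloor V/p^3\rfloor^m .$$

This covers SMC samplers with standard kernels and any unbiased resampling scheme, applied at fixed or adaptive times.

## 5. Sequential Bayesian Estimation

The preceding example has hard constraints, reducible kernels and a very large dimension. We now show that an $\exp(c\sqrt p)$ lower bound needs none of these features.

### 5.1. Model

For $p\ge16$, put
$$m=\lfloor\sqrt p/2\rfloor,\qquad\ell=\lfloor\sqrt p\rfloor,\qquad d=p^4,\qquad\kappa=p^{-2},\qquad\tau_j=1+j(m+\ell+1).$$
Note that $\tau_m\le p$. The parameter $x=(x^1,\ldots,x^m)$, with $x^j\in\{-1,1\}^d$, has a uniform prior. At time $\tau_j$, for $1\le j\le m$, we observe $y^j\in\{-1,1\}^d$. Each of its entries agrees independently with that of $x^j$ with probability $(1+\kappa)/2$.

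The target $\pi_k$ is the posterior at time $k$. Its coordinates are independent, and $x_i^j$ has mean $0$ before time $\tau_j$ and mean $\kappa y_i^j$ from then on.

The kernel $K_k$ is a Gibbs update of a random set of coordinates. Each coordinate of group $j$ is independently redrawn from its marginal under $\pi_k$ with probability
$$\delta_{k,j}=\begin{cases}1/(2m^2)&\text{if }\tau_{j-1}<k\le\tau_{j-1}+m,\\ p^{-3}&\text{otherwise.}\end{cases}$$
It is $\pi_k$-reversible, with spectral gap $\min_j\delta_{k,j}\ge p^{-3}$.

### 5.2. Results

**Proposition 5.1.** *(i) For every data set, there is one sequence of backward kernels such that, for every $p'\le p$, the problem stopped at time $p'$ has $\sigma^2_{SMC}\le Cp'$. Here $C$ is an absolute constant.*

*(ii) Every particle method with look-ahead at most $\sqrt p$ and $\log(N+1)\le10^{-4}m$ has error greater than $1/2$, on average over data drawn from the model.*

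By Proposition 3.1, $O(p^2)$ particles suffice in hindsight. By Proposition 3.2, $\exp\{O(\sqrt p\log p)\}$ particles suffice on-line. The lower bound on $\log N$ is therefore within a factor $O(\log p)$ of the truth. We have not optimized the constants.

## 6. Conclusion

With resampling, knowledge of future targets can be worth a superpolynomial factor, even when it enters only through the backward kernels. Without that knowledge, the worst-case exponent of the standard kernels can still be reduced to the order of its square root. Theorem 2.1 gives the exact limit when $V$ grows faster than any power of $p$.

Our results count particles. Like DDJ's optimal kernel, the solution of (5) is generally intractable, and we bound the mean absolute error of the resulting sampler but not its variance. The lower bounds do not apply to methods which change the forward kernels or return to earlier times; indeed, both final targets above can be sampled directly.

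Two questions remain. One is the exact order of $\log N^*$ when $V$ is proportional to $p$. The other is whether the gap persists for slowly varying forward kernels, since both of our examples slow down the moves on a group before its data arrive.

## Appendix

**Proof of Proposition 3.1.** Unbiasedness follows from (3) by induction on $b$.

We first record that
$$\|w_{a,b}\psi_b\|_{L^1(P_{a,b})}\le1\qquad\text{if }|\varphi|\le1. \tag{6}$$
By (3), we can write $w_{a,b}(x,y)P_{a,b}(\mathrm dx,\mathrm dy)=\pi_b(\mathrm dy)B_b(y;a,\mathrm dx)$, where $B_b(y;\cdot)$ is a probability measure on pairs $(a,x)$ with $a<b$. Run the chain with these transitions from time $p$ and law $\pi_p$. For $\varphi=1$, backward induction shows that $\psi_b\pi_b$ is the law of its state on the event that it visits time $b$. The norm in (6) is then the probability of a jump from $b$ to $a$. The general case follows by domination.

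Define
$$\Delta_{a,b}=\frac{\widehat\pi_a(1)}n\sum_{i=1}^nw_{a,b}(X_a^{a,i},X_b^{a,i})\psi_b(X_b^{a,i})-\int\widehat\pi_a(\mathrm dx)K_{a+1:b}(x,\mathrm dy)w_{a,b}(x,y)\psi_b(y).$$
The sum over $a<b$ telescopes to $\widehat\pi_p(\varphi)-\pi_1(\psi_1)$. Given $\widehat\pi_a$, the paths in cloud $a$ are independent and identically distributed, and $\Delta_{a,b}$ is centred. Taking expectations gives $\pi_1(\psi_1)=\pi_p(\varphi)$. Bounding the conditional variance and then using the Cauchy–Schwarz inequality,
$$\mathbb E|\Delta_{a,b}|\le n^{-1/2}\,\mathbb E\Big[\Big\{\widehat\pi_a(1)\int\widehat\pi_a(\mathrm dx)K_{a+1:b}(x,\mathrm dy)\,w_{a,b}^2\psi_b^2\Big\}^{1/2}\Big]\le n^{-1/2}\|w_{a,b}\psi_b\|_{L^2(P_{a,b})}.$$
This proves (4).

For the ordinary sampler and $|\varphi|\le1$, we have $|w_{k-1,k}\psi_k|\le h_k$. Its error is thus at most $n^{-1/2}\sum_k(\mathbb E_Q[h_k])^{1/2}\le\{p(p+V)/n\}^{1/2}$. $\square$

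The next proof uses a deterministic lemma.

**Lemma A.1.** *For $2\le k\le p$, let $s_k,\beta_{k-1}\ge0$ satisfy $s_k+\beta_{k-1}\le1$. Put $S_b=\sum_{k=2}^bs_k$ and $J_b=\sum_{k=2}^b\beta_{k-1}s_k$. If $e_1=0$ and*
$$e_b\le\max(e_a,S_b-S_a)+\beta_a\qquad\text{for all }a<b,$$
*then $e_p\le\{(2J_p)^{1/4}+3\}^2$.*

**Proof.** We claim that, for $a\le b$ and $H>0$,
$$e_b\le\max(e_a,H+1)+1+(J_b-J_a)/H. \tag{7}$$
Take $\xi$ uniform on $[0,H)$. Mark an index $i\in\{a,\ldots,b-1\}$ if $[S_i,S_{i+1})$ meets $\xi+H\mathbb Z$, which has probability at most $s_{i+1}/H$. For some $\xi$, the sum of $\beta_i$ over marked indices is therefore at most $(J_b-J_a)/H$.

Fix this $\xi$ and also mark $a$ and $b$. If $a'<b'$ are consecutive marks, then $[S_{a'+1},S_{b'})$ contains no grid point, so $S_{b'}-S_{a'}\le H+1$. Applying the hypothesis along the marks, and using $\beta_a\le1$, gives (7).

Let $x=(2J_p)^{1/4}$ and $c=1+x$. Let $b_i$ be the first index with $J_b\ge c^2i(i+1)/2$, or $p$ if there is none; thus $b_0=1$. The increments of $J$ are at most $1$, so $J_{b_i}-J_{b_{i-1}}\le c^2i+1$. With $H=ci$, (7) gives
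$$e_{b_i}\le\max(e_{b_{i-1}},ci+1)+c+2 .$$
By induction, $e_{b_i}\le(i+1)(c+2)$. For $i=\lfloor x^2/c\rfloor+1$ the threshold exceeds $J_p$, so $b_i=p$. Hence
$$e_p\le(x^2/c+2)(c+2)\le x^2+4x+6\le(x+3)^2.\qquad\square$$

**Proof of Proposition 3.2.** *Step 1: the maximizer.* The feasible families form a nonempty, bounded, closed and convex subset of $\bigoplus_{a<b}L^2(P_{a,b})$. On this set, $f\mapsto u[f]$ is affine and continuous into $L^1(\pi_b)$. The criterion (5) is thus concave and continuous, hence weakly upper semicontinuous, and it attains its maximum.

Differentiate (5) along the segment from the maximizer to any feasible $f$. The difference quotients are dominated by $|u[f]-u_b|$, and we obtain
$$\int\frac{u[f]}{1+u_b}\,\mathrm d\pi_b\le\int\frac{u_b}{1+u_b}\,\mathrm d\pi_b\le1. \tag{8}$$

*Step 2: reduction to a bound on $u_p$.* Let $\Lambda=16p^4$. Suppose that $|\varphi|\le1$ and that $\varphi$ vanishes where $u_p<\Lambda$. Then $|\psi_p|\le u_p/\Lambda$. If $|\psi_b|\le u_b/\Lambda$ for all $b>a$, then $|w_{a,b}\psi_b|\le f^*_{a,b}/\Lambda$, and condition (b) gives $|\psi_a|\le u_a/\Lambda$.

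By induction and condition (a), $|w_{a,b}\psi_b|\le n/\Lambda$ for all $a<b$. Together with (6), this bounds the right side of (4) by $p^2/(2\sqrt\Lambda)=1/8$. For a general $|\varphi|\le1$, the part supported on $\{u_p<\Lambda\}$ contributes at most $2\pi_p(u_p<\Lambda)$, by unbiasedness. It remains to prove
$$\pi_p(u_p<\Lambda)\le1/16. \tag{9}$$

*Step 3: comparison with the kernels chosen in hindsight.* Let $Q$ satisfy the two bounds defining $\mathcal C(p,V,\theta)$. We evaluate $g_k$, $h_k$ and $u_k$ along a path $X_{1:p}\sim Q$. Set
$$W_1=0,\qquad W_b=\sum_{k=2}^b\log(h_k/g_{k-1}).$$
As $Q$ is Markov, the law of $X_{a:b}$ has density $g_ae^{W_b-W_a}$ with respect to $\pi_a\otimes K_{a+1}\otimes\cdots\otimes K_b$. For $a<b$, let
$$\chi_{a,b}=\frac{\min\{u_a,\;ne^{-(W_b-W_a)}\}}{p\,g_a}.$$
The $(X_a,X_b)$-marginal of the measure $\chi_{a,b}Q$ has density at most $n$ with respect to $P_{a,b}$. Its first marginal is at most $u_a\pi_a/p$, and its second is absolutely continuous with respect to $\pi_b$. This density, with all other components zero, is a feasible family at time $b$. By (8),
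$$\mathbb E_Q\big[\chi_{a,b}/(1+u_b)\big]\le1 .$$

We also have $\mathbb E_Q[e^{W_a-W_b}]\le1$ and $\mathbb E_Q[1/g_{k-1}]\le1$. Jensen's inequality and (1) give $\mathbb E_Q[g_{k-1}]\le\mathbb E_Q[h_k]\le1+V$. Finally, $\mathbb E_Q[g_1e^{W_p}]\le1+V^\theta$.

Put $\lambda=32p^2$. By Markov's inequality, each of the following inequalities fails with probability at most $1/\lambda$:
$$1+u_b\ge\chi_{a,b}/\lambda,\qquad W_b-W_a\ge-\log\lambda\qquad(a<b), \tag{10}$$
$$1/\lambda\le g_{k-1}\le\lambda(1+V),\qquad h_k\le\lambda(1+V)\qquad(2\le k\le p), \tag{11}$$
$$g_1e^{W_p}\le\lambda(1+V^\theta). \tag{12}$$
There are at most $2p^2$ of them, so they all hold with probability at least $15/16$. Fix a path on which they do.

*Step 4: the recursion.* Let $U_b=\max(1,u_b)$. Then, for $a<b$,
$$U_b\ge\frac{\min\{U_a,\;ne^{-(W_b-W_a)}\}}{2p\lambda\max(g_a,1)}. \tag{13}$$
If $u_a\ge1$, this follows from (10). Otherwise the right side is at most $1$.

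Let $\overline W_b=\max_{k\le b}W_k$. By (10), $W_b-W_a\le\overline W_b-\overline W_a+\log\lambda$. Define $v=\log\{2p\lambda^4(1+V)\}$ and
$$e_b=\frac{\log(n/U_b)}v,\qquad s_k=\frac{\overline W_k-\overline W_{k-1}}v,\qquad\beta_a=\frac{\log^+g_a+\log(2p\lambda^2)}v .$$
Then $e_1=0$, and (13) gives the recursion of Lemma A.1. Moreover $vs_k\le\log^+(h_k/g_{k-1})$. Considering $g_{k-1}\ge1$ and $g_{k-1}<1$ separately, (11) gives
$$\log^+g_{k-1}+\log^+(h_k/g_{k-1})\le\log\{\lambda^2(1+V)\}.$$
Hence $\beta_{k-1}+s_k\le1$. By (10)–(12), $vS_p=\overline W_p\le\log\{\lambda^3(1+V^\theta)\}\le\theta v$. Consequently
$$J_p\le\sum_ks_k(1-s_k)\le S_p(1-S_p/p)\le\Psi(p,\theta)^2/2 .$$

The lemma yields $U_p\ge n\exp\{-v(\sqrt\Psi+3)^2\}$. As $e^v=2^{21}p^9(1+V)$, the assumption on $n$ gives $U_p\ge\Lambda$, and so $u_p\ge\Lambda$. Since $X_p\sim\pi_p$ under $Q$, this proves (9). $\square$

**Proof of Proposition 4.1.** (i) Let $Q$ start from $\pi_1$ and follow the forward kernels, except at site $z_j$ during stage $j$. There, force step (a) to give counter $0$, step (b) to give label $1$, and every step (c) to go up. This law is Markov and has final marginal $\pi_p$. Use its backward conditional laws as the $L_{k-1}$, with standard kernels at states which it does not visit.

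Before each step of stage $j$, the marginal of $Q$ is the current target, conditioned at most on the state of site $z_j$. Inspecting the four kinds of step gives $h_k\le(D_j+1)M/q\le pM/q$. Also $g_1=1$, and $h_k=1$ after the last stage. This gives the first bound. The forced transitions of stage $j$ have probability $q^{D_j}/\{(D_j+1)M\}$. Thus $\mathrm dQ/\mathrm dP$ equals the stated product on the support of $Q$.

(ii) Draw $z_1,\ldots,z_m$ independently and uniformly. Call an initial particle *$j$-viable* if, just before step (d) of stage $j$, it has a descendant in which the sites $z_1,\ldots,z_j$ are in their required states. Let $Y_j$ be the number of such initial particles, with $Y_0=N$. Earlier groups are never moved again, so a $j$-viable particle is $(j-1)$-viable.

Consider the line of descent which makes a particle $j$-viable. If the counter at $z_j$ was nonzero after step (a), its label was never redrawn, and the initial particle had label $1$ there. Otherwise, all $D_j$ proposals at $z_j$ along the line were $+1$.

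Let $F_j$ be the maximum, over initial particles, of the fraction of sites in group $j$ with label $1$. Generate the proposals of steps (c) independently for each time, particle index and site. Let $F_j'$ be the maximum, over all $N^{D_j}$ sequences of particle indices, of the fraction of sites where all $D_j$ proposals are $+1$. The laws of $F_j$ and $F_j'$ do not depend on the method. By the law of large numbers, $F_j\to1/M$ and $F_j'\to q^{D_j}$ in $L^1$ as $d\to\infty$.

For an on-line method, $z_j$ is independent of $z_1,\ldots,z_{j-1}$ and of everything generated before step (d) of stage $j$. Averaging over $z_j$ in the two cases above, and using $Y_{j-1}\le N$, gives
$$\mathbb E[Y_j]\le\mathbb E[Y_{j-1}F_j]+N\,\mathbb E[F_j']\le\mathbb E[Y_{j-1}]/M+Nq^{D_j}+o(1),$$
uniformly over methods. For large $d$, it follows that
$$\mathbb P(Y_m>0)\le N\Big(M^{-m}+\sum_jq^{D_j}M^{j-m}\Big)+\frac14 .$$
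The same bound holds conditionally on some value of $z$. If $Y_m=0$, no final particle lies in the support of $\pi_p$. Taking $\varphi$ to be the indicator of that support proves the claim. $\square$

**Proof of Theorem 2.1.** We have $t\to\infty$, and hence $\Psi\to\infty$. Proposition 3.2, with $N=pn$, gives the upper bound.

For the lower bound, fix $\eta\in(0,1/2)$ and put
$$s=\max(t/p,\eta),\qquad\alpha=1-s,\qquad v=(1-\eta)\log V .$$
In Section 4.1, take
$$M=\lfloor e^{\alpha v}\rfloor,\qquad q=e^{-sv},\qquad D_j=\lceil j\alpha/s\rceil,\qquad m=\big\lfloor(1-\eta)\sqrt{2t/\alpha}\big\rfloor .$$
The following statements hold eventually, with implied constants depending only on $\eta$. We have $q\le1/2$ and
$$\sum_jD_j\le(1-\eta)^2t/s+O(\sqrt t).$$
Since $t/s\le p$ and $m=O(\sqrt t)$, the stages fit into the $p$ available times. By Proposition 4.1(i) and $\log p=o(\log V)$, we have $\sigma^2_{SMC}\le p^2e^v\le V$ and
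$$\log(1+\sigma^2_{IS})\le sv\sum_jD_j+m(v+\log p)\le\{(1-\eta)^2t+O(\sqrt t)\}v\le\theta\log V .$$
The problem therefore belongs to $\mathcal C(p,V,\theta)$ for every $d$ and $z$.

As $q^{D_j}\le M^{-j}$, Proposition 4.1(ii) shows that $N^*\ge M^m/(2m+2)$. Hence
$$\log N^*\ge(1-o(1))(1-\eta)^2\sqrt{2t\alpha}\,\log V .$$
Finally, $\alpha\ge(1-\eta)(1-t/p)$, and $\eta$ is arbitrary. $\square$

**Proof of Proposition 4.2.** In Section 4.1, take $d=1$, $D_j=1$, $q=1/p$ and $M=\lfloor V/p^3\rfloor$. Proposition 4.1(i) gives $\sigma^2_{SMC}\le V$ and $1+\sigma^2_{IS}=(2Mp)^m\le V^\theta$, so the problem is in the class.

During steps (a)–(c) of stage $j$, every measure $\nu$ of Section 2.1 makes group $j$ uniform and independent of the other groups. By reversibility, every standard $L_{k-1}$ equals $K_k$ on the support of $\pi_k$. At the remaining steps it is the identity.

Running backwards, the counter at $z_j$ therefore stays at $1$ through step (c) with probability $1-q$, in which case its label is never redrawn. Let $G$ be the event that the initial labels at $z_1,\ldots,z_m$ are all $1$. Then $Q(G^c)\le mq\le1/4$.

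With probability at least $1-NM^{-m}$, no initial particle satisfies $G$, and all the output weight lies on paths in $G^c$. The expected weight of such paths is $Q(G^c)$. It follows that
$$\mathbb E|\widehat\pi_p(1)-1|\ge1-NM^{-m}-1/4 ,$$
which proves the result. $\square$

**Proof of Proposition 5.1.** Write $r_j=\tau_{j-1}+m=\tau_j-\ell-1$.

(i) We construct $Q$ independently for each coordinate. Consider one in group $j$ and suppose, by symmetry, that its observation is $+1$. Its mean $\mu_k$ under $Q$ will be $0$ until time $\tau_{j-1}$, increase by $\kappa/m$ per step until time $r_j$, and then remain equal to $\kappa$.

For $\tau_{j-1}<k<\tau_j$, put $\rho=1-\delta_{k,j}$ and give the pair of successive values the density
$$h(x,x')=1+\mu_{k-1}x+c\,(x'-\rho x),\qquad c=\frac{\mu_k-\rho\mu_{k-1}}{1-\rho^2},$$
with respect to the corresponding marginal of $P_{k-1,k}$. Under that marginal, $x$ and $x'-\rho x$ are centred and orthogonal, with variances $1$ and $1-\rho^2$. The density $h$ therefore gives the two means $\mu_{k-1}$ and $\mu_k$.

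For $k\le r_j$, we have $0\le\mu_k-\rho\mu_{k-1}\le3\kappa/(2m)$ and $1-\rho^2\ge1/(2m^2)$. For $k>r_j$, we have $c=\kappa/(1+\rho)$. In both cases $0\le c\le3\kappa m$, so $h>0$, and
$$\|h-1\|_2^2=\mu_{k-1}^2+c^2(1-\rho^2)\le6\kappa^2 .$$

At all other times, let the coordinate follow the forward kernel. Then $h=1+\kappa x$ at time $\tau_j$, and $h=1$ otherwise. These pair laws define a Markov law $Q$ with final marginal $\pi_p$, and we use its backward kernels. At each time at most one group has $h\ne1$, so $\mathbb E_Q[h_k]\le(1+6\kappa^2)^d\le e^6$.

Now stop at $p'<p$. The new path law is the restriction of $Q$, unless $\tau_{j-1}<p'<\tau_j$ for some $1\le j\le m$. In that case, the law of each coordinate in group $j$ is multiplied by $1/(1+\mu_{p'}x_{p'})$. This multiplies its initial density and its pair densities by factors within $2\kappa$ of $1$. Each is then within $\sqrt6\kappa(1+2\kappa)+2\kappa\le5\kappa$ of $1$ in $L^2$. Every term of $\sigma^2_{SMC}$ in (1) is thus at most $e^{25+6}$.

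(ii) Let $\zeta=\log(N+1)$ and $\varepsilon=p^{-3}$. If $\mathbb E[e^{\lambda\xi_i}]\le e^{B}$ for $i\le N$ and some $\lambda>0$, $B\ge0$, then Jensen's inequality gives
$$\mathbb E\big[\max_i\xi_i^+\big]\le(\zeta+B)/\lambda. \tag{14}$$
For sums of independent uniform signs whose squared coefficients add to at most $\sigma^2$, optimizing $\lambda$ gives the bound $\sqrt{2\sigma^2\zeta}$.

Under the model, $y^1,\ldots,y^m$ are independent and uniform. Define
$$T_j(x)=\langle y^j,x^j\rangle/\sqrt d,\qquad T=\sum_jT_j .$$
Along any ancestral line $X_1,\ldots,X_p$, and for $k>r_j$,
$$T_j(X_k)=(1-\varepsilon)T_j(X_{k-1})+\varepsilon\,\mathbb I\{k\ge\tau_j\}+\xi_{k,j},$$
where $\xi_{k,j}$ is centred given the data and the parent. With $\omega_j=(1-\varepsilon)^{p-r_j}$, it follows that
$$T(X_p)\le\sum_j\omega_jT_j(X_1)+\sum_j\{T_j(X_{r_j})-T_j(X_1)\}^++\sum_j\sum_{k>r_j}\xi_{k,j}^++mp\varepsilon. \tag{15}$$
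We bound each random term by the maximum of its positive part over the particles at the relevant time.

- *Initial values.* Given the data, the initial coordinates are uniform signs. The first sum has expected maximum at most $\sqrt{2m\zeta}$.

- *Moves up to time $r_j$.* At time $k$, the number of coordinates of group $j$ redrawn in a given particle is binomial with parameters $d$ and $\delta_{k,j}$. By (14) with $\lambda=1$, its expected maximum over particles is at most $2d\delta_{k,j}+\zeta$. Let $H_j$ be the largest number of coordinates of group $j$ in which a particle at time $r_j$ differs from its initial ancestor. Summing over times gives
$$\mathbb E[H_j]\le d/m+2dp\varepsilon+p\zeta\le3d/m .$$
Since $r_j+\ell<\tau_j$, the vector $y^j$ is independent of the particle history up to time $r_j$. Conditioning on that history, the $j$th term of the second sum has expected maximum at most $\mathbb E[(8H_j\zeta/d)^{1/2}]\le\sqrt{24\zeta/m}$.

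- *Later moves.* Given the data and the parent, $\xi_{k,j}$ is a sum of independent centred variables bounded by $2/\sqrt d$, with total variance at most $4\varepsilon$. Hence $\mathbb E[e^{\lambda\xi_{k,j}}]\le e^{4\varepsilon\lambda^2}$ for $0<\lambda\le\sqrt d/2$. As $\zeta\le p$, we may take $\lambda=\sqrt{\zeta/(4\varepsilon)}$ in (14). The expected maximum is at most $4\sqrt{\varepsilon\zeta}$, and the sum over $k$ is at most $4\sqrt{\zeta/m}$.

Substituting in (15), and using $\zeta\le10^{-4}m$, the final particles $X_p^1,\ldots,X_p^N$ satisfy
$$\mathbb E\big[\max_iT(X_p^i)^+\big]\le m\big\{(\sqrt2+\sqrt{24}+4)\sqrt{\zeta/m}+p^{-2}\big\}\le m/8 .$$
With probability at least $3/4$, therefore, no final particle has $T\ge m/2$.

For every data set, $T$ has mean $m$ under $\pi_p$, and Hoeffding's inequality gives $\pi_p(T<m/2)\le e^{-m/8}$. This is less than $1/10$, because $m\ge10^4\log2$. Taking $\varphi=\mathbb I\{T\ge m/2\}$ in (2), the average error is at least $(3/4)(9/10)>1/2$. $\square$
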